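# TIGHT RATES FOR ACTIVITY-BASED AVERAGING IN RANDOMIZED DUAL CONSENSUS ADMM WITHOUT A GLOBAL CLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized dual consensus ADMM solves linearly coupled convex problems over networks in which agents sleep and links fail independently at random. Its known $\mathcal O(1/k)$ rate concerns an average over all $k$ iterations, so each agent must count the iterations that it sleeps through. We determine what averaging can achieve without this count. Each agent may output any affine combination of its own iterates, with weights of bounded total magnitude that depend arbitrarily on the network activity it has observed. Suppose that there are at least three agents and that some agent who may sleep lacks a failure-free link to some other agent. Then the best worst-case root-mean-square constraint violation is $\Theta(1/\sqrt k)$. On every other connected network it is $\Theta(1/k)$. In the first case, if all agents also hear an unnumbered beacon with probability $\lambda$ per iteration, the optimal rate is $\Theta(1/\sqrt{k(1+\lambda k)})$, uniformly in $\lambda$.

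***Index Terms***— Distributed optimization, ADMM, primal recovery, lower bounds, common information

## 1. INTRODUCTION

Resource allocation and regression with distributed features both lead to the problem

$$(\mathsf P)\qquad \min_{x_1,\dots,x_N\in\mathbb R^L}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NE_ix_i=q,$$

where the convex cost $\phi_i$ and the matrix $E_i\in\mathbb R^{M\times L}$ belong to agent $i$. Chang [1] adapted the dual consensus ADMM (DC-ADMM) of [2] to networks with randomly ON/OFF agents and failing links. For the averages

$$\bar x_i^k=\frac1k\sum_{\ell=0}^{k-1}x_i^\ell,\tag{1}$$

[1, Theorem 1] bounds the mean objective error and the norm of the mean constraint violation by $\mathcal O(1/k)$. Bounds of this type were first given for asynchronous ADMM in [3]; see also [4].

One motive for randomized ADMM is that its updates need no global clock [3, 5, 6]. The output (1), however, uses one. It weights each iterate by the number of iterations for which it was held, including those in which its owner was OFF. It is natural to replace this number by something the agent can observe, such as a count of its own updates or of its exchanges on each link. Uncoordinated step sizes and local time estimates have been used successfully in subgradient-type methods [7, 8].

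We show that no such replacement preserves the $\mathcal O(1/k)$ rate, outside an explicit family of networks. We allow each agent to weight its iterates by an arbitrary function of its activity history, subject only to a unit sum and a bounded absolute sum. For this class we determine the optimal worst-case root-mean-square (RMS) constraint violation on every connected network, up to factors that depend on the network, the penalty parameter and the weight bound.

The answer separates the two kinds of failure in [1]. Link failures alone leave the rate at $1/k$. Given at least three agents and unreliable links, a single agent that sleeps without counting lowers it to $1/\sqrt k$. Random unnumbered beacons restore $1/k$ only if they mark a constant fraction of all iterations. We also prove that (1) attains $1/k$ in RMS, so the loss is due to the missing clock and not to the stronger error criterion.

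Expected-error bounds of order $1/k$ are known for related randomized primal-dual methods with globally indexed averages [9]. The closest lower bounds that we know concern deterministic methods, either their last iterates [10, 11] or the KKT residual of ADMM averages [12]. They do not limit the constraint violation of general averages beyond the order $1/k$. Our hard problems depend on $k$ and use the slow rotations familiar from [10, 11]. The new ingredient is an argument that covers all activity-dependent weights at once. It draws on common information [13, 14] and on the shifting technique of clock synchronization [15].

## 2. NETWORK MODEL AND ASSUMPTIONS

The network is an undirected graph $\mathcal G$ on $N\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. In each iteration, agent $i$ is ON with probability $\alpha_i\in(0,1]$ and link $(i,j)$ fails with probability $p_{ij}\in[0,1)$. A *beacon* occurs with probability $\lambda\in[0,1]$. All these events are independent, also across iterations.

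A link is *active* if it does not fail and both of its ends are ON, which has probability $\beta_{ij}=\alpha_i\alpha_j(1-p_{ij})$. We write $\xi_\ell=(\Omega^\ell,\Psi^\ell,b_\ell)$ for the ON agents, the active links and the beacon indicator in iteration $\ell$. Outcomes of probability zero are discarded. Beacons are heard by all agents, carry no number and do not affect the updates. Thus $\lambda=1$ provides a global clock and $\lambda=0$ provides nothing.

**Assumption 1** *The graph is connected, each $\phi_i$ is proper, closed and convex, and $(\mathsf P)$ has a primal-dual solution $(x^\star,y^\star)$ with no duality gap. The subproblems (2) below have minimizers, and each agent uses a fixed selection of them.*

The *observation* $o_i$ of agent $i$ is the symbol OFF if $i\notin\Omega$, and otherwise the set of its active links. The rates depend on the following condition.

**Condition (S)** *$N\ge3$, and there are agents $i\ne j$ such that $\alpha_i<1$ and either $j\notin\mathcal N_i$ or $p_{ij}>0$.*

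A *common tick* is a nonempty event for $(\Omega,\Psi)$ on which all agents are ON and whose indicator is, for every $i$, a function of $o_i$ alone.

**Lemma 1** *If (S) fails, a common tick exists. If (S) holds, every mean-zero function $\sigma(\Omega,\Psi)$ can be written as $\sum_j\sigma_j(\Omega,\Psi)$ with $\mathbb E[\sigma_j\mid o_j]=0$ for all $j$.*

*Proof.* Suppose that (S) fails. If $N=2$, the event that the link is active is a common tick. If $N\ge3$, every agent that may sleep has failure-free links to all others, so the event that all agents are ON is a common tick.

Now let (S) hold for $i,j$, and suppose that some outcome lies in a common tick. If $(i,j)$ is active, make it fail. A third agent sees no change, so the outcome stays in the tick. Next switch $i$ OFF. Agent $j$ sees no change, so the outcome is still in the tick, a contradiction. Hence there is no common tick.

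Let $h$ be a function of $o_m$ for every $m$. It is constant on each nonempty event $\{m\notin\Omega\}$, and these events intersect. So $h$ takes a single value $h_0$ whenever some agent is OFF. The event $\{h\ne h_0\}$ must be empty, since it would otherwise be a common tick. Thus the spaces of functions of $o_1,\dots,o_N$ meet only in the constants. Taking orthogonal complements in the finite-dimensional space $L^2$ proves the claim. ∎

Throughout, $|\cdot|$ is the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Constants $C$, and those in $\mathcal O(\cdot)$, depend only on $\mathcal G$, $\{\alpha_i\}$, $\{p_{ij}\}$, the penalty $c>0$ and the weight bound $W$ of Section 4. They never depend on $k$, $\lambda$ or the problem.

## 3. REVIEW OF RANDOMIZED DC-ADMM

Algorithm 2 of [1] maintains edge variables $t_{ij}=t_{ji}$ and multipliers $p_i$. On an active link it sets $t_{ij}=(y_i+y_j)/2$ and adds $c(y_i-y_j)$ to $p_i$. We may therefore write $p_i=2c\sum_js_{ij}$, where $s_{ij}=-s_{ji}$ starts at zero and gains $(y_i-y_j)/2$ at each activation. Put $z_{ij}=t_{ij}-s_{ij}$ for each ordered pair of neighbors, and let $g_i(x)=E_ix-q/N$. The local steps of [1] become

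$$x_i(z)\in\arg\min_x\Big\{\phi_i(x)+\frac c{d_i}\Big|\sum_{j\in\mathcal N_i}z_{ij}+\frac{g_i(x)}{2c}\Big|^2\Big\},\tag{2}$$

$$y_i(z)=\frac1{d_i}\Big(\sum_{j\in\mathcal N_i}z_{ij}+\frac{g_i(x_i(z))}{2c}\Big),\qquad r_{ij}(z)=y_j(z)-\frac{z_{ij}+z_{ji}}2.\tag{3}$$

> **Algorithm 1** Randomized DC-ADMM [1], in the variables $z$
>
> 1. Given $y_1^0,\dots,y_N^0$, set $z_{ij}^0=(y_i^0+y_j^0)/2$ and $x_i^0=x_i(z^0)$.
> 2. In iteration $\ell\ge1$, set $x_i^\ell=x_i(z^{\ell-1})$ if $i$ is ON, and $x_i^\ell=x_i^{\ell-1}$ otherwise.
> 3. Set $z^\ell=z^{\ell-1}+D(\xi_\ell)\,r(z^{\ell-1})$, where $D(\xi)$ keeps the components on active links and zeroes the rest.

Our choice of $x_i^0$ ensures that (1) has finite cost. From (2) and (3),

$$-E_i^Ty_i(z)\in\partial\phi_i(x_i(z)),\qquad \sum_ig_i(x_i(z))=2c\sum_{(i,j)}r_{ij}(z).\tag{4}$$

Since $\mathcal G$ is connected, there is an antisymmetric $s^\star$ with $2c\sum_js^\star_{ij}=g_i(x_i^\star)$. Fix one, and define

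$$z^\star_{ij}=y^\star-s^\star_{ij},\qquad |v|_\beta^2=\sum_{(i,j)}\frac{|v_{ij}|^2}{\beta_{ij}},\qquad R=|z^0-z^\star|_\beta .$$

A *problem* includes its initial point and this choice of $z^\star$. Errors are measured relative to $R$.

## 4. OPTIMAL LOCAL AVERAGING

Agent $i$ *logs* iteration $\ell$ if it is ON or hears a beacon. Its *log* is the ordered list of the pairs $(o_i,b_\ell)$ from these iterations, without their indices. Suppose that it has logged the iterations $\ell_1<\dots<\ell_n\le k$. Put $\tau_0=0$ and $\tau_m=\ell_m-1$. A *local rule* with bound $W\ge1$ outputs

$$\hat x_i=\sum_{m=0}^nw_m\,x_i(z^{\tau_m}),\qquad \sum_mw_m=1,\qquad\sum_m|w_m|\le W.\tag{5}$$

The real weights $w_m$ are arbitrary functions of $i$, its log, the network parameters, $\lambda$ and even $k$. If the agent is OFF at a beacon, $x_i(z^{\tau_m})$ is the iterate that it would compute on waking, which depends only on its own variables.

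The class (5) contains last iterates, weighted and suffix averages, averages based on link counters or estimated times, and bounded extrapolations. For $\lambda=1$ it contains (1). The following member has $W=1$ and does not use $k$.

> **Algorithm 2** Local averaging at agent $i$
>
> 1. If (S) fails, mark the iterations in which a fixed common tick occurs.
> 2. If (S) holds, mark the beacon iterations. If there has been no beacon, mark the iterations in which $i$ is ON.
> 3. Output the mean of $x_i(z^{\ell-1})$ over the marked $\ell\le k$, or $x_i(z^0)$ if there are none.

Define

$$\varepsilon_k=\begin{cases}1/\sqrt{k(1+\lambda k)}&\text{if (S) holds},\\ 1/k&\text{otherwise.}\end{cases}$$

**Theorem 1** *Under Assumption 1, the output of Algorithm 2 satisfies, for all $k\ge1$,*

$$\Big\|\sum_iE_i\hat x_i-q\Big\|\le CR\,\varepsilon_k,\qquad \mathbb E\Big|\sum_i\big(\phi_i(\hat x_i)-\phi_i(x_i^\star)\big)\Big|\le\frac{CR^2}k+C|y^\star|R\,\varepsilon_k .$$

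*The global average (1) satisfies the same bounds with $1/k$ in place of $\varepsilon_k$.*

**Theorem 2** *Fix a connected network, $c>0$ and $W\ge1$. For every $k\ge1$ and $\lambda\in[0,1]$ there are two problems satisfying Assumption 1, with $\phi_i=0$, $L=1$, $M=N$ and $R>0$, such that every local rule with bound $W$ has*

$$\Big\|\sum_iE_i\hat x_i-q\Big\|\ge R\,\varepsilon_k/C$$

*on at least one of them. Under (S), this remains true if all agents except one with $\alpha_i<1$ are told the true indices of their log entries.*

Algorithm 2 is therefore optimal among local rules, up to a constant, on every connected network and at every beacon rate.

The feasibility criterion of [1], which has the norm outside the expectation, does not detect this loss. For $\lambda=0$, take $w_m=1/(\alpha_ik)$ for $m\ge1$ and $w_0=1-n/(\alpha_ik)$, so that $W\le2/\min_i\alpha_i$. Then $\mathbb E\hat x_i=k^{-1}\sum_{\ell<k}\mathbb Ex_i(z^\ell)$, and by (8) below the mean violation is $\mathcal O(R/k)$ on every problem. Under (S), the same rule has worst-case RMS violation at least $R/(C\sqrt k)$.

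## 5. PROOFS

### 5.1. Proof of Theorem 1

**Energy bounds.** We use the weighted norm technique of [3, 5]. Let

$$\Delta_i(x)=\phi_i(x)-\phi_i(x_i^\star)+\langle y^\star,E_i(x-x_i^\star)\rangle\ge0 .$$

The objective error equals $\sum_i\Delta_i(\hat x_i)-\langle y^\star,\sum_iE_i\hat x_i-q\rangle$. It therefore suffices to bound the violation and to show that $\mathbb E\Delta_i(\hat x_i)\le CR^2/k$.

At a state $z$, write $\tilde z=z-z^\star$, $\tilde y_i=y_i(z)-y^\star$ and $\tilde g_i=E_i(x_i(z)-x_i^\star)$. Put $V=|\tilde z|_\beta^2$, $G=\sum_i\tilde g_i$ and $\Delta=\sum_i\Delta_i(x_i(z))$. A superscript $\ell$ means evaluation at $z^\ell$. By (3) and (4),

$$\tilde g_i=2c\sum_j(\tilde y_i-\tilde z_{ij}),\qquad\langle\tilde y_i,\tilde g_i\rangle\le-\Delta_i(x_i(z))\le0 .$$

It follows that $|\tilde g_i|\le2c|\sum_j\tilde z_{ij}|$. The same argument, applied to two states, shows that $\tilde g_i$ is $C$-Lipschitz in $z$.

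Since $\tilde z_{ij}+2r_{ij}=2\tilde y_j-\tilde z_{ji}$, we have

$$|\tilde z+2r|^2=|\tilde z|^2+\frac2c\sum_i\langle\tilde y_i,\tilde g_i\rangle\le|\tilde z|^2-\frac{2\Delta}c .$$

The conditional mean increment of $V$ is $2\langle\tilde z,r\rangle+|r|^2$. Hence

$$\mathbb E[V^{\ell+1}\mid\xi_1,\dots,\xi_\ell]\le V^\ell-|r^\ell|^2-\Delta^\ell/c.\tag{6}$$

In particular, $|r|^2+\Delta/c\le V$, $\mathbb EV^\ell\le R^2$ and $\sum_\ell\mathbb E(|r^\ell|^2+\Delta^\ell/c)\le R^2$.

We also have $(V^{\ell+1}-V^\ell)^2\le C_1V^\ell|r^\ell|^2$. Choose $s\in(1,2]$ with $(s-1)C_1\le1$. The inequality $(1+x)^s\le1+sx+(s-1)x^2$ for $x\ge-1$, together with (6), makes $(V^\ell)^s$ a supermartingale. So $V_*=\sup_\ell V^\ell$ satisfies $\mathbb P(V_*>tR^2)\le t^{-s}$. For a fixed $a\in(1,s)$,

$$(\mathbb EV_*^a)^{1/a}\le CR^2.\tag{7}$$

Next,

$$\beta_{ij}\sum_{\ell<k}r_{ij}^\ell=z_{ij}^k-z_{ij}^0-\sum_{\ell<k}\big(D_{ij}(\xi_{\ell+1})-\beta_{ij}\big)r_{ij}^\ell .$$

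The last sum is a martingale with second moment at most $R^2$. By (4) and (6),

$$\Big\|\sum_{\ell<k}G^\ell\Big\|\le CR,\qquad\sum_\ell\|G^\ell\|^2\le CR^2.\tag{8}$$

**Ticks and ON iterations.** Let $\chi_\ell$ indicate either the common tick or that agent $i$ is ON. Put $\mu=\mathbb E\chi_\ell$ and $n=\sum_{\ell\le k}\chi_\ell$. The event $n<\mu k/2$ has probability at most $e^{-\mu k/8}$. Both $|E_i(\hat x_i-x_i^\star)|^2$ and $\Delta_i(\hat x_i)$ are at most $CV_*$. By (7) and Hölder's inequality, this event contributes at most $CR^2/k^2$ to their means.

On its complement, convexity gives $\Delta_i(\hat x_i)\le2\sum_\ell\Delta^\ell/(\mu k)$. Thus $\mathbb E\Delta_i(\hat x_i)\le CR^2/k$.

For a common tick and $n\ge1$, the violation is $n^{-1}\sum_\ell\chi_\ell G^{\ell-1}$. Writing $\chi_\ell=\mu+(\chi_\ell-\mu)$ and using (8) bounds the RMS norm of the sum by $CR$. This settles the case where (S) fails.

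For the average over ON iterations,

$$E_i(\hat x_i-x_i^\star)=\frac1k\sum_{\ell<k}\tilde g_i^\ell+\frac1{\mu k}\sum_{\ell\le k}(\chi_\ell-\mu)\tilde g_i^{\ell-1}+\Big(1-\frac n{\mu k}\Big)E_i(\hat x_i-x_i^\star).$$

The second term has RMS norm $\mathcal O(R/\sqrt k)$ by martingale orthogonality. So does the third, by (7), Hölder's inequality and the moment bounds for a binomial variable. Summing over $i$ and using (8) gives an RMS violation of at most $CR/\sqrt k$.

**Beacons.** Condition on the run of Algorithm 1 and on the number $n\ge1$ of beacons. The marked iterations form a uniform $n$-subset of $\{1,\dots,k\}$. The conditional mean square violation is therefore at most

$$\Big|\frac1k\sum_{\ell<k}G^\ell\Big|^2+\frac1{nk}\sum_{\ell<k}|G^\ell|^2,$$

and the conditional mean of $\Delta_i(\hat x_i)$ is at most $k^{-1}\sum_\ell\Delta^\ell$. We have $\mathbb E[n^{-1};\,n\ge1]\le3/(1+\lambda k)$. The event $n=0$ is independent of the run and has probability at most $1/(1+\lambda k)$. On it the bounds for ON iterations apply. With (8), this settles the case where (S) holds.

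**The global average.** Let $\chi_\ell$ indicate that $i$ is ON, and put $e^\ell=E_i(x_i(z^\ell)-x_i^\ell)$, so that $e^0=0$. If $\chi_\ell=0$, then $e^\ell=e^{\ell-1}$. Otherwise $|e^\ell|\le C|r^{\ell-1}|$ by the Lipschitz bound. Hence $\|e^\ell\|^2\le(1-\alpha_i)\|e^{\ell-1}\|^2+C\|r^{\ell-1}\|^2$, and $\sum_\ell\|e^\ell\|^2\le CR^2$.

Since $E_i(x_i^\ell-x_i^{\ell-1})=\chi_\ell e^{\ell-1}$,

$$\alpha_i\sum_{\ell<k}e^\ell=\tilde g_i^k-e^k-\tilde g_i^0-\sum_{\ell\le k}(\chi_\ell-\alpha_i)e^{\ell-1}.$$

The right side has RMS norm at most $CR$, so (8) gives the violation bound for (1). Finally, $\mathbb E\Delta_i(x_i^\ell)\le(1-\alpha_i)\mathbb E\Delta_i(x_i^{\ell-1})+\alpha_i\mathbb E\Delta^{\ell-1}$. Summation and convexity give $\mathbb E\Delta_i(\bar x_i^k)\le CR^2/k$. ∎

### 5.2. The hard problems

Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^N$ and let $\mathbf 1$ be their sum. For small $\theta\ge0$, take

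$$\phi_i=0,\qquad E_i=2c\,a_i,\qquad a_i=\mathbf e_i-\frac{1-\theta}N\mathbf 1 .$$

For $q=0$ the maps (2) and (3) are linear in the state and smooth in $\theta$. We denote them by $x_{i,\theta}$, $y_{i,\theta}$ and $r_\theta$. Explicitly, $x_{i,\theta}(v)=-a_i^T\sum_jv_{ij}/|a_i|^2$, and $a_i^Ty_{i,\theta}=0$. For other $q$, the same maps describe the deviations from the solution.

A *circulation* is an antisymmetric $v$ with $\sum_jv_{ij}=0$ for all $i$. All three maps vanish on circulations. Let $H$ be the orthogonal complement of the circulations for $|\cdot|_\beta$, which is the norm used on $H$ from now on, and let $\Pi$ project onto $H$. Then $v^\ell=\Pi(z^\ell-z^\star)$ satisfies

$$v^\ell=A_\theta(\xi_\ell)v^{\ell-1},\qquad A_\theta(\xi)=\Pi\big(I+D(\xi)r_\theta\big),\qquad x_i(z^\ell)-x_i^\star=x_{i,\theta}(v^\ell).$$

For matrix families, a bar denotes the mean over $\xi$ and a prime denotes the derivative at $\theta=0$.

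Let $f\in H$ be the antisymmetric vector with $\sum_jf_{ij}=\mathbf 1/N-\mathbf e_i$. Let $u_{ij}=\gamma\mathbf 1$, where $\gamma>0$ is chosen so that $|u|_\beta=|f|_\beta$. The vectors $f$ and $u$ are orthogonal. At $\theta=0$,

$$x_{i,0}(f)=1,\qquad y_{i,0}(f)=0,\qquad x_{i,0}(u)=0,\qquad y_{i,0}(u)=\gamma\mathbf 1.\tag{9}$$

The kernel of $r_0$ in $H$ is $K=\operatorname{span}\{f,u\}$. Indeed, (9) shows that $r_0$ vanishes on $K$. Conversely, $r_0(v)=0$ forces all $y_j$ and all $(v_{ij}+v_{ji})/2$ to equal one vector. This vector is orthogonal to every $a_i$, so it is a multiple of $\mathbf 1$. By (3), the antisymmetric part of $v$ has row sums $-a_ix_i$. These add to zero, so the $x_i$ are equal and $v\in K$.

Let $P$ be the orthogonal projection of $H$ onto $K$, and let $Q=I-P$. Each $A_0(\xi)$ fixes $K$ pointwise, and $r_0$ is injective on $QH$. Applying (6) to $Qv$ gives a $\delta>0$ with

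$$\|QA_0(\xi)v\|\le(1-\delta)|Qv|_\beta .\tag{10}$$

By (4), the antisymmetry of $f$ and $a_j^Ty_{j,\theta}=0$,

$$\langle u,(\bar A_\theta-I)v\rangle_\beta=\gamma\theta\sum_jx_{j,\theta}(v),$$

$$\langle f,(\bar A_\theta-I)v\rangle_\beta=\sum_j\Big(\mathbf e_j-\frac{\mathbf 1}N\Big)^Ty_{j,\theta}(v)=-\frac\theta N\sum_j\mathbf 1^Ty_{j,\theta}(v).$$

Hence $P\bar A_0=P$, and $\bar A_0^n\to P$ geometrically by (10). By (9), the map $J=P\bar A'|_K$ satisfies

$$Jf=\rho u,\qquad Ju=-\rho f,\qquad\rho=\gamma N/|f|_\beta^2>0 .$$

The two problems of Theorem 2 are as follows. Both have $y^\star=0$ and $R=|f|_\beta$.

- Take $q=-2c\theta\mathbf 1$ and $y_i^0=0$. Then $x_i^\star=-1$, we may take $z^\star=-f$, and $v^0=f$.
- Take $q=0$ and $y_i^0=-\gamma\mathbf 1$. Then $x^\star=0$, we may take $z^\star=0$, and $v^0=-u$.

A local rule uses the same weights on both. We can therefore treat them as the real and imaginary parts of one run with $v^0=f-\iota u$, where $\iota=\sqrt{-1}$. Note that $Jv^0=\iota\rho v^0$.

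For a sequence $(h^\ell)$ in the complexification of $H$, write

$$[h]_j=\sum_mw_m\,x_{j,\theta}(h^{\tau_m}),$$

with the weights and times of agent $j$. Its output error is $X_j=[v]_j$. With $X_{\rm av}=N^{-1}\sum_jX_j$, the squared violation is

$$4c^2\Big(\sum_j|X_j-X_{\rm av}|^2+N\theta^2|X_{\rm av}|^2\Big).$$

If $\varepsilon R$ is the larger of the two RMS violations, it follows that

$$\|X_i-X_j\|\le C\varepsilon,\qquad\|X_j\|\le C\varepsilon/\theta.\tag{11}$$

The agents must thus average out a slow rotation, and they must agree very precisely on the result.

### 5.3. The slow dynamics

The next lemma is a quantitative form of the classical averaging principle for fast and slow variables [16].

**Lemma 2** *Let $T_\theta(\xi)$ be matrices that are bounded, together with two derivatives in $\theta$, near $\theta=0$. Suppose that every $T_0(\xi)$ fixes a subspace $\mathsf K$ pointwise, and that $\|\mathsf QT_0(\xi)v\|\le(1-\delta)|\mathsf Qv|$, where $\mathsf Q$ projects orthogonally onto $\mathsf K^\perp$. Then $\mathsf P=\lim_n\bar T_0^n$ exists.*

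*Suppose further that $\mathsf J=\mathsf P\bar T'|_{\mathsf K}$ satisfies $\sup_{t\in\mathbb R}|e^{t\mathsf J}|<\infty$. If $v^0\in\mathsf K$, $v^\ell=T_\theta(\xi_\ell)v^{\ell-1}$ and $\eta=\theta\sqrt k\le\eta_0$, then*

$$\Big\|\max_{\ell\le k}|v^\ell-e^{\ell\theta\mathsf J}v^0|\Big\|\le C\eta|v^0|.$$

*Here $C$ and $\eta_0>0$ depend only on $\delta$ and the assumed bounds.*

*Proof.* The differences $\bar T_0^{n+1}-\bar T_0^n=(\bar T_0-I)\mathsf Q\bar T_0^n$ decay geometrically. So $\mathsf P$ exists and is a projection onto $\mathsf K$, with $\mathsf P\bar T_0=\mathsf P$ and $|v-\mathsf Pv|\le C|\mathsf Qv|$.

Let $U=\|\max_{\ell\le k}|v^\ell|\|$. From $\|\mathsf Qv^\ell\|\le(1-\delta)\|\mathsf Qv^{\ell-1}\|+C\theta U$ we get $\|\mathsf Qv^\ell\|\le C\theta U$. Summing the squares gives $\|\max_{\ell\le k}|\mathsf Qv^\ell|\|\le C\eta U$.

Now write

$$\mathsf Pv^\ell-e^{\theta\mathsf J}\mathsf Pv^{\ell-1}=\mathsf P\big(T_\theta(\xi_\ell)-\bar T_\theta\big)v^{\ell-1}+\big(\mathsf P\bar T_\theta-e^{\theta\mathsf J}\mathsf P\big)v^{\ell-1}.$$

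The first term is a martingale difference of size at most $C(|\mathsf Qv^{\ell-1}|+\theta|v^{\ell-1}|)$, so its RMS norm is at most $C\theta U$. The second equals $\theta\mathsf P\bar T'(I-\mathsf P)v^{\ell-1}+\mathcal O(\theta^2|v^{\ell-1}|)$, so its RMS norm is at most $C\theta^2U$.

Multiply by $e^{-\ell\theta\mathsf J}$, sum over $\ell$ and apply Doob's inequality. Together with the bound on $\mathsf Qv^\ell$, this shows that the quantity in the lemma is at most $C(\eta+\eta^2)U$. For small $\eta_0$, this in turn implies $U\le C|v^0|$. ∎

We use Lemma 2 to compute the response to a periodic perturbation. Put $\omega=\rho\theta$, $\psi_\ell=e^{-\iota\omega\ell}$ and $\eta=\theta\sqrt k$. Let $F_\theta(\xi)$ be matrices on $H$, bounded by $C$ together with two derivatives, such that $F_0(\xi)$ vanishes on $K$. The *response to $F$* is the sequence

$$h^0=0,\qquad h^\ell=A_\theta(\xi_\ell)h^{\ell-1}+\psi_\ell F_\theta(\xi_\ell)v^{\ell-1}.$$

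Define

$$\Gamma=\sum_{n\ge0}P\bar F_0\bar A_0^n,\qquad\Lambda=(P\bar F'+\Gamma\bar A')|_K,\qquad h_\circ=-J^{-1}\Lambda v^0 .$$

The series converges because $\bar F_0P=0$. Let $\kappa(\bar F)$ be the coefficient of $f$ in $h_\circ$. It is linear in the family $\bar F$. Moreover,

$$\kappa(\bar A-I)=-1,\qquad\kappa(\bar A\bar F)=\kappa(\bar F).\tag{12}$$

For the first identity, $\Gamma=0$ and $\Lambda=J$. For the second, $P\bar A_0=P$ and $\bar F_0|_K=0$ show that $\Gamma$ and $\Lambda$ are unchanged.

**Lemma 3** *For small $\eta$, and for any random times $\tau_m\le k$ and real weights with $\sum_mw_m=1$ and $\sum_m|w_m|\le W$,*

$$\Big\|[v]_j-\sum_mw_me^{\iota\omega\tau_m}\Big\|\le C\eta,\qquad\mathbb E\big|[h]_j-\kappa(\bar F)\big|\le C\big(\eta+\mathbb E|[v]_j|\big).$$

*Proof.* The pair $(v^\ell,h^\ell/\psi_\ell)$ evolves by the matrices

$$T_\theta=\begin{pmatrix}A_\theta&0\\F_\theta&e^{\iota\rho\theta}A_\theta\end{pmatrix}.$$

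At $\theta=0$ they fix $K\times K$. If the second component is given a small enough constant weight in the norm, then (10) and $F_0=F_0Q$ yield the contraction required in Lemma 2. Block multiplication gives

$$\mathsf P=\begin{pmatrix}P&0\\\Gamma&P\end{pmatrix},\qquad\mathsf J=\begin{pmatrix}J&0\\\Lambda&J+\iota\rho I\end{pmatrix}.$$

The eigenvalues $\pm\iota\rho$, $0$ and $2\iota\rho$ of $\mathsf J$ are distinct and lie on the imaginary axis, so $e^{t\mathsf J}$ is uniformly bounded. Differentiation verifies that

$$e^{t\mathsf J}(v^0,0)=e^{\iota\rho t}\big(v^0,\ h_\circ-e^{tJ}h_\circ\big).$$

By Lemma 2 and (9), there are bounded constants $\kappa_\pm$ such that

$$x_{j,\theta}(v^\ell)=e^{\iota\omega\ell}+\text{error},\qquad x_{j,\theta}(h^\ell)=\kappa(\bar F)+\kappa_+e^{\iota\omega\ell}+\kappa_-e^{-\iota\omega\ell}+\text{error},$$

where the maximum of the errors over $\ell\le k$ has RMS norm at most $C\eta$. Now apply the weights. They are real, so the weighted sums of $e^{\iota\omega\tau_m}$ and $e^{-\iota\omega\tau_m}$ have the same modulus. Both claims follow. ∎

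### 5.4. Proof of Theorem 2

First take $\theta=\eta_1/k$ for a small constant $\eta_1$. Lemma 3 gives $\|X_j-1\|\le C\eta_1\le1/2$, so (11) yields $\varepsilon\ge1/(Ck)$. This proves the theorem if (S) fails, if $\lambda>1/2$, or if $k$ is bounded by a constant.

Now assume that (S) holds, $\lambda\le1/2$ and $k$ is large. Number the agents so that agent 1 has $\alpha_1<1$ and is not told its indices. We will choose $\theta$ so that $\eta$ is small and $\omega\in(0,2\pi)$ is a multiple of $2\pi/k$. Then

$$\sum_{s=1}^k\psi_s=0.\tag{13}$$

Let $\chi_s$ indicate that agent 1 does *not* log iteration $s$. Its mean is $\nu=(1-\lambda)(1-\alpha_1)\ge(1-\alpha_1)/2$. Put

$$B_\theta=\mathbb E[A_\theta(\xi)\mid1\notin\Omega]-I,\qquad Y=\sum_{s=1}^k\psi_s\,\mathbb E[\chi_sX_1].$$

We evaluate $Y$ in two ways.

**Step 1: agent 1 cannot locate an unlogged iteration.** Condition on $\chi_s=1$ and delete iteration $s$. What remains is an i.i.d. run of length $k-1$, independent of the deleted iteration. Denote its matrices and states by $\check A_\ell$ and $\check v^\ell$. Agent 1 has the same log in both runs. Its weights are therefore a function of the shortened run, and this function does not depend on $s$.

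Consider a log entry that uses the state $\check v^\tau$ in the shortened run. If $s>\tau+1$, it uses the same state in the original run. If $s\le\tau+1$, its state in the original run, averaged over the deleted iteration, is

$$\check v^\tau+\check A_\tau\cdots\check A_sB_\theta\check v^{s-1},$$

where the product is empty for $s=\tau+1$. The term $m=0$ of (5) is unchanged.

Multiply by $\psi_s$ and sum over $s$. The unperturbed terms cancel by (13). What is left for this entry is

$$\check h^\tau+\psi_{\tau+1}B_\theta\check v^\tau,$$

where $\check h$ is the response of the shortened run to $F_\theta(\xi)=A_\theta(\xi)B_\theta$. Since $B_0$ vanishes on $K$, Lemma 2 gives $\|\max_\tau|B_\theta\check v^\tau|\|\le C\eta$.

The variable $[\check v]_1$ has the law of $X_1$ given $\chi_k=1$. By (11), its mean modulus is at most $C\varepsilon/\theta$. Lemma 3 and (12) now give

$$Y=\nu\kappa(B)+\mathcal O(\eta+\varepsilon/\theta).\tag{14}$$

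**Step 2: the same fluctuation splits into parts that individual agents cannot see.** By Lemma 1,

$$\mathbb 1\{1\notin\Omega\}-(1-\alpha_1)=\sum_{j=1}^N\sigma_j,\qquad\mathbb E[\sigma_j\mid o_j]=0 .$$

Define

$$S_j=\sum_{s=1}^k\psi_s(1-b_s)\sigma_j(\Omega^s,\Psi^s),\qquad S_0=\sum_{s=1}^k\psi_s(\lambda-b_s).$$

By independence, $\|S_j\|\le C\sqrt k$ and $\|S_0\|\le\sqrt{\lambda k}$. By (13), $\sum_s\psi_s\chi_s=\sum_{j\ge1}S_j+(1-\alpha_1)S_0$. The Cauchy–Schwarz inequality and (11) allow us to replace $X_1$ by $X_j$ in the $j$th term:

$$Y=\sum_{j=1}^N\mathbb E[S_jX_j]+\mathcal O\big(\sqrt k\,\varepsilon+\sqrt{\lambda k}\,\varepsilon/\theta\big).\tag{15}$$

Fix $j$ and $s$. Condition on all iterations other than $s$, and on the pair $(o_j,b_s)$ of iteration $s$. This fixes the weights and times of agent $j$, even if it knows the true indices. It also fixes the trajectory obtained by replacing $A_\theta(\xi_s)$ with $I$.

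The factor $(1-b_s)\sigma_j$ has conditional mean zero. We may therefore subtract that trajectory from $v$ without changing the $s$th term of $\mathbb E[S_jX_j]$. The difference vanishes before time $s$, and at time $\ell\ge s$ it equals

$$A_\theta(\xi_\ell)\cdots A_\theta(\xi_{s+1})\big(A_\theta(\xi_s)-I\big)v^{s-1}.$$

Summing over $s$ gives the exact identity $\mathbb E[S_jX_j]=\mathbb E\,[h]_j$, where $h$ is the response to $F^{(j)}=(1-b)\sigma_j(A-I)$. By Lemma 3 and (11),

$$\mathbb E[S_jX_j]=\kappa(\bar F^{(j)})+\mathcal O(\eta+\varepsilon/\theta).$$

The definition of the $\sigma_j$ gives $\sum_j\bar F^{(j)}=\nu\big(B-(\bar A-I)\big)$. Using the linearity of $\kappa$ and (12) in (15), we obtain

$$Y=\nu\kappa(B)+\nu+\mathcal O\big(\eta+\sqrt k\,\varepsilon+(1+\sqrt{\lambda k})\,\varepsilon/\theta\big).\tag{16}$$

**Step 3: comparison.** The main terms of (14) and (16) differ by $\nu$. Since $\theta=\eta/\sqrt k$ and $\eta\le1$,

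$$\frac{1-\alpha_1}2\le C_2\,\eta+C_2\,\frac{\varepsilon\sqrt{k(1+\lambda k)}}\eta .$$

Fix $\eta_2>0$ small enough for the lemmas and such that $C_2\eta_2\le(1-\alpha_1)/4$. The admissible values of $\eta$ have spacing $2\pi/(\rho\sqrt k)$, so for large $k$ one of them lies in $[\eta_2/2,\eta_2]$. This choice does not depend on the rule, and it gives $\varepsilon\ge1/(C\sqrt{k(1+\lambda k)})$. ∎

**Remark 1 (expected violation).** Under (S), with $\lambda=0$ and $k$ large, one of the two problems also has $\mathbb E|\sum_iE_i\hat x_i-q|\ge R/(C\sqrt{k\log k})$. Second moments of the violation were needed only in (15). To avoid them, split according to whether $|S_j|\le C\sqrt{k\log k}$. By Hoeffding's inequality and the bound $\|X_j\|\le C$ from Lemma 3, the complementary event contributes $\mathcal O(1/k)$.

**Remark 2 (dependence on the data).** Theorem 2 also bounds the worst-case ratio of violation to $R$ when the weights depend continuously on the iterates and messages that the agent has seen. Scale $q$ and $y^0$ in the two problems by a factor tending to zero. On each of the finitely many activity patterns, the weights converge to those of one local rule, which is the same for both problems.

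## 6. CONCLUSIONS

With a global iteration count, the $\mathcal O(1/k)$ feasibility bound for randomized DC-ADMM holds in RMS. Without it, the optimal rate of the local rules (5) is $\Theta(1/\sqrt k)$ under Condition (S) and $\Theta(1/k)$ otherwise. Under (S), random beacons interpolate between these rates as $\Theta(1/\sqrt{k(1+\lambda k)})$.

The lower bound concerns outputs formed from the iterates of Algorithm 1. It does not cover numbered beacons, modified iterations, or additional messages such as those of a synchronizer [17]. We leave open whether weights that depend discontinuously on the exchanged dual variables can do better.
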